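# Sharp Bounds on Bayes Errors for Regression with Bounded Kernels and Optimally Coupled Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Opper–Vivarelli lower bound on the generalization error of Gaussian process regression holds for every joint law of the inputs whose marginals equal the test distribution. We ask how close the best such law comes to it. For prior variance at most 1 and noise variance $\sigma^2$, we construct for each sample size a determinantal law with exactly these marginals, whose average error is at most $1+1/(4\sigma^2)$ times the bound. At every noise level this is the smallest factor valid for all such kernels, and independent inputs do not achieve it. The same law attains the optimal constants for the training error and the entropic error.

## 1 Introduction

Learning curves of Gaussian processes are commonly estimated from the eigenvalues of the kernel. A basic rigorous result of this kind is the bound $\varepsilon_b$ of Opper and Vivarelli [1], which lies between the average training and generalization errors. Its proof uses only that every input has the test distribution $p$ as its marginal, and the authors conjectured that little improvement is possible under such weak assumptions. This suggests an optimization problem. *If the kernel and the marginals are fixed, and we choose only the dependence between the inputs, how close can we get to the bound?*

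Let $s$ be the ratio of the largest prior variance to the noise variance. Independent inputs come within a factor $1+s$. This follows from the upper bound of Ferrari-Trecate, Williams and Opper [2] (see [3]), and also from the analysis of ridge regression in [4].

Determinantal designs [5, 6, 7, 8] can do much better than independent sampling. For instance, [6] selects $n$ points from a finite pool with a factor $1+8d/n+8\sqrt{\ln(n/d)/n}$, provided $n$ is at least four times the effective dimension $d$. These designs change the marginals, however, and such a guarantee is impossible when the marginals are fixed. Spectral rounding [9, 10] can respect linear constraints or marginals, but it works through operator inequalities, which cannot give a uniform factor below $1+s$. Both obstructions are shown in Section 7.

We prove that the exact worst case factor is $1+s/4$. The upper bound holds for every bounded kernel and every sample size, without error terms.

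## 2 Bayes errors and their bounds

Let $p$ be a probability distribution on an input space $X$, and let $\psi:X\to\ell^2$ be measurable. The target is $\theta(x)=\sum_k w_k\psi_k(x)$ with independent standard normal $w_k$, so its covariance is $C(x,x')=\psi(x)^T\psi(x')$. It is observed at $x^n=(x_1,\dots,x_n)$ with independent Gaussian noise of variance $\sigma^2>0$. Repeated inputs are allowed. Throughout, we assume

$$C(x,x)\le 1\quad\text{for all }x,\qquad\text{and put}\quad s=1/\sigma^2. \tag{1}$$

Any bounded kernel can be rescaled to this form.

Let $U(x)=\psi(x)\psi(x)^T$, and let $\lambda_k$ be the eigenvalues of $\Lambda=\int U\,dp$. We write

$$G(x^n)=\Big(I+s\sum_{i=1}^n U(x_i)\Big)^{-1},\qquad \Delta(x^n)=\det\big[\delta_{ij}+sC(x_i,x_j)\big]_{i,j\le n}.$$

The Bayes error at $x$ is $\varepsilon(x|x^n)=\psi(x)^TG(x^n)\psi(x)$, and a Schur complement gives

$$\Delta(x^n)=\Delta(x^{n-1})\big(1+s\,\varepsilon(x_n|x^{n-1})\big). \tag{2}$$

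The generalization, training and cumulative entropic errors of [1] are

$$\varepsilon_g(x^n)=\operatorname{Tr}\Lambda G(x^n),\qquad \varepsilon_t(x^n)=\frac{\operatorname{Tr}(I-G(x^n))}{sn},\qquad E(x^n)=\tfrac12\ln\Delta(x^n).$$

We call a law of $x^n$ *admissible* if all its $n$ marginals equal $p$. Averages over the law are denoted by $\langle\dots\rangle$, and the averaged errors by $\varepsilon_g$, $\varepsilon_t$ and $E$. For real $t\ge0$ put

$$\varepsilon_b(t)=\sum_k\frac{\lambda_k}{1+st\lambda_k},\qquad E_b(t)=\frac12\sum_k\ln(1+st\lambda_k).$$

It was shown in [1] that every admissible law satisfies

$$\varepsilon_t\le\varepsilon_b(n)\le\varepsilon_g,\qquad E\le E_b(n). \tag{3}$$

Our converse also allows the bound to be evaluated at a different sample size $\tau n$. Define

$$\kappa(\tau)=\max_{0\le y\le1}\big\{y+\tau(1-y)(1+sy)\big\}. \tag{4}$$

**Theorem 1** *Assume (1). For every $p$ and every $n\ge1$ there is an exchangeable admissible law for which*

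$$\varepsilon_g\le\kappa(\tau)\,\varepsilon_b(\tau n)\quad\text{for all }\tau>0, \tag{5}$$

$$\varepsilon_t\ge\frac{\varepsilon_b(n)}{1+s},\qquad E\ge\frac{\ln(1+s)}{s}\,E_b(n). \tag{6}$$

*In particular, taking $\tau=1$,*

$$\varepsilon_b(n)\le\varepsilon_g\le\Big(1+\frac s4\Big)\varepsilon_b(n). \tag{7}$$

At $\tau=1/(1+s)$ we have $\kappa=1$, and (5) is the bound that [2] yields for independent inputs. As $\tau$ ranges over $(0,\infty)$, it gives the full trade-off between a factor in the error and a factor in the sample size.

**Theorem 2** *Fix $s>0$ and $\tau>0$.*

*(a) None of the three constants in (5) and (6) can be improved uniformly over $p$, $n$ and kernels satisfying (1). This remains true if the inputs may be chosen freely, with no constraint on the marginals.*

*(b) For independent inputs from $p$, the supremum of $\varepsilon_g/\varepsilon_b(n)$ over the same class is strictly larger than $1+s/4$, and is at least $(1+s)/e$.*

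Theorem 1 is proved in Sections 3–5, and Theorem 2 in Section 6.

## 3 Determinantal inputs with given marginals

For an auxiliary probability distribution $q$ on $X$, consider the exchangeable laws

$$P_m(dx^m)=\frac{\Delta(x^m)}{Z_m}\,q(dx_1)\cdots q(dx_m), \tag{8}$$

where $Z_m$ normalizes. Let $G_m$ be the average of $G(x^m)$ under $P_m$, with $Z_0=1$ and $G_0=I$. Put

$$T=s\int U\,dq,\qquad M=\frac{nZ_{n-1}}{Z_n}\,T.$$

We choose a complete orthonormal eigenbasis of $T$, with eigenvalues $\mu_k\ge0$.

Laws of the form (8) are regularized versions of volume sampling. Part (i) of the following lemma is a calculation of the type used in [5, 6, 7, 8]. Part (ii) will let us keep the sample size fixed without losing anything in the constant.

**Lemma 1** *The operators $G_n$ and $G_{n-1}$ are diagonal in this basis. Let their entries be $a_k$ and $b_k$ respectively, and let $r_k=b_k/a_k$. Then*

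*(i) $0<a_k\le b_k\le1$ and $G_n+MG_{n-1}=I$;*

*(ii) if $\mu_k\le\mu_l$, then $1\le r_l/r_k\le a_k/a_l$.*

By (2), every marginal of $P_n$ equals

$$\frac{Z_{n-1}}{Z_n}\,h(x)\,q(dx),\qquad h(x)=1+s\,\psi(x)^TG_{n-1}\psi(x)\in[1,1+s]. \tag{9}$$

The determinant thus moves mass towards inputs that are hard to predict. We cancel this effect by the choice of $q$.

**Lemma 2** *There is a distribution $q$ for which the marginal (9) equals $p$.*

This is a symmetric multi-marginal Schrödinger system, for which a general existence theory is available [11]. Direct proofs of both lemmas are given in the appendix.

From now on $q$ is the distribution of Lemma 2, and $P_n$ is the law claimed in Theorem 1. By (9),

$$M=sn\int\frac{U(x)}{h(x)}\,p(dx). \tag{10}$$

## 4 Generalization error

Put $A=sn\Lambda$ and $g(x)=\psi(x)^TG_n\psi(x)$. Then

$$\varepsilon_g=\int g\,dp,\qquad \varepsilon_b(\tau n)=\int\psi^T(I+\tau A)^{-1}\psi\,dp.$$

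The number $g(x)$ is the inner product of $(I+\tau A)^{-1/2}\psi(x)$ and $(I+\tau A)^{1/2}G_n\psi(x)$. The Cauchy–Schwarz inequality therefore gives

$$\varepsilon_g^2\le\varepsilon_b(\tau n)\int\big(\psi^TG_n^2\psi+\tau\,\psi^TG_nAG_n\psi\big)\,dp. \tag{11}$$

In general $A$ does not commute with $G_n$. We replace it by $M$, which does, using the symmetrization behind Schur's test. The function $(\psi(x)^TG_n\psi(x'))^2$ is symmetric and nonnegative, and $h(x)/h(x')+h(x')/h(x)\ge2$. Hence, by (10),

$$\begin{aligned}
\int\psi^TG_nAG_n\psi\,dp&=sn\iint\big(\psi(x)^TG_n\psi(x')\big)^2\,p(dx)\,p(dx')\\
&\le sn\iint\big(\psi(x)^TG_n\psi(x')\big)^2\,\frac{h(x)}{h(x')}\,p(dx)\,p(dx')\\
&=\int h\;\psi^TG_nMG_n\psi\,dp.
\end{aligned} \tag{12}$$

We claim that at every point $x$

$$\psi^TG_n^2\psi+\tau h\,\psi^TG_nMG_n\psi\le\kappa(\tau)\,g. \tag{13}$$

Together with (11) and (12), this gives $\varepsilon_g^2\le\kappa(\tau)\,\varepsilon_b(\tau n)\,\varepsilon_g$, which is (5).

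To prove (13), we may assume $\psi=\psi(x)\ne0$. Take coordinates $\psi_k$ in the basis of Lemma 1. The numbers $\pi_k=a_k\psi_k^2/g$ are probabilities. We write $[f]=\sum_k\pi_kf_k$ and put $y=[a]\in(0,1]$. All sequences averaged below are bounded, because $G_n\succeq I/(1+sn)$. Lemma 1(i) gives $a_kM_{kk}=(1-a_k)/r_k$, so

$$\psi^TG_n^2\psi=gy,\qquad \psi^TG_nMG_n\psi=g\Big[\frac{1-a}{r}\Big],\qquad h=1+sg[r]. \tag{14}$$

Since $r_k\ge1$, we have

$$\Big[\frac{1-a}{r}\Big]\le1-y. \tag{15}$$

By Lemma 1(ii), the sequences $1-a_k$ and $1/r_k$ are oppositely ordered. Chebyshev's sum inequality then gives $[(1-a)/r]\le(1-y)[1/r]$. The same part of the lemma, with the fact that $t+1/t$ increases for $t\ge1$, gives

$$[r][1/r]=\frac12\sum_{k,l}\pi_k\pi_l\Big(\frac{r_k}{r_l}+\frac{r_l}{r_k}\Big)\le\frac12\sum_{k,l}\pi_k\pi_l\Big(\frac{a_k}{a_l}+\frac{a_l}{a_k}\Big)=y\,[1/a].$$

Finally, $g[1/a]=\|\psi\|^2\le1$ by (1). Combining these three facts,

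$$g\,[r]\Big[\frac{1-a}{r}\Big]\le y(1-y). \tag{16}$$

By (14), (15) and (16), the left side of (13) is at most

$$g\,\big\{y+\tau(1-y)+\tau s\,y(1-y)\big\}\le\kappa(\tau)\,g.$$

This proves (13), and hence (5).

## 5 Training and entropic error

Lemma 1(i) and (10) give

$$\varepsilon_t=\frac{\operatorname{Tr}MG_{n-1}}{sn}=\int\frac{\psi^TG_{n-1}\psi}{h}\,dp\ge\frac{\varepsilon_g}{1+s}\ge\frac{\varepsilon_b(n)}{1+s}.$$

Here we used $G_{n-1}\succeq G_n$, $h\le1+s$ and (3).

For the entropic error we compare $P_n$ with the product law $Q=p^{\otimes n}$. By (8) and (9),

$$\ln\frac{dP_n}{dQ}=\ln\Delta(x^n)-\sum_i\ln h(x_i)+\text{const},$$

which is a bounded function. The two laws have the same marginals, so

$$\langle\ln\Delta\rangle_{P_n}-\langle\ln\Delta\rangle_Q=D_{KL}(P_n\|Q)+D_{KL}(Q\|P_n)\ge0.$$

Under $Q$ we apply (2) repeatedly, then the inequality $\ln(1+su)\ge u\ln(1+s)$ for $0\le u\le1$, and then (3). This yields

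$$\langle\ln\Delta\rangle_Q\ge\ln(1+s)\sum_{t=0}^{n-1}\varepsilon_b(t)\ge\ln(1+s)\int_0^n\varepsilon_b(t)\,dt=\frac{2\ln(1+s)}{s}E_b(n).$$

This proves (6) and completes the proof of Theorem 1.

## 6 Optimality of the constants

**Training and entropic error.** Take $p$ uniform on $d$ points and $C(x,x')=\delta_{xx'}$. Every training set has $\varepsilon_t(x^n)\le1/(1+s)$ and $E(x^n)\le\frac n2\ln(1+s)$. As $d\to\infty$ with $n$ fixed, $\varepsilon_b(n)\to1$ and $E_b(n)\to ns/2$. So the constants in (6) are optimal.

**Generalization error.** We need a kernel for which no training set does appreciably better than a random one. Fix $0<y<1$ and put

$$\alpha=\frac{(1-y)(1+sy)}{sy},\qquad H(t)=t+\frac{\alpha st}{1+st}.$$

The function $H$ is strictly increasing on $[0,\infty)$, and $H(y)=1$. This is the Marchenko–Pastur equation [12].

Let $d$ be large, $n=\lfloor\alpha d\rfloor$ and $N=d^2$. Take $p$ uniform on $X=\{1,\dots,N\}$, and draw $\psi(1),\dots,\psi(N)$ independently and uniformly from the unit sphere of $\mathbb R^d$. We write $\mathbb E$ for the average over this draw. The $d$ eigenvalues of $\Lambda$ sum to one, so concavity gives

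$$\varepsilon_b(\tau n)\le\frac1{1+s\tau n/d}\;\longrightarrow\;\frac{y}{y+\tau(1-y)(1+sy)}. \tag{17}$$

We will show that for each $\delta>0$, with probability tending to one,

$$\min_{x^n}\varepsilon_g(x^n)\ge y-2\delta. \tag{18}$$

Since $y$ and $\delta$ are arbitrary, (17) and (18) prove that $\kappa(\tau)$ is optimal.

Describe a training set by its multiplicities $\ell=(\ell_1,\dots,\ell_N)$, and let

$$f_\ell=\frac1d\operatorname{Tr}\Big(I+s\sum_j\ell_jU(j)\Big)^{-1}.$$

For all training sets, $|\varepsilon_g(x^n)-f_\ell|\le\sqrt d\,\|\Lambda-I/d\|_F$. This tends to zero in probability, because $\mathbb E\|\Lambda-I/d\|_F^2\le1/N$.

Next, set to zero all $\ell_j$ that exceed $\sqrt d$. This changes the inverse by a matrix of rank at most $n/\sqrt d$ and norm at most one, so it changes $f_\ell$ by at most $\alpha/\sqrt d$. It therefore suffices to treat nonnegative integer vectors with $\sum_j\ell_j\le n$ and $\max_j\ell_j\le\sqrt d$. There are at most $(N+1)^n=e^{O(d\ln d)}$ of them.

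Fix such an $\ell$, and choose $n$ indices that contain its support. The mean $\mathbb Ef_\ell$ is a convex, symmetric and decreasing function of the corresponding $n$ weights. It is thus at least its value $y_d$ when all these weights equal one.

To estimate $y_d$, let $G$ be the inverse for these unit weights. Let $\xi$ be the Bayes error at one of the $n$ points given the other $n-1$. Isotropy and the rank bound give $\mathbb E\xi\le y_d+1/d$. We take the trace of $I=G+s\sum_jGU(j)$, with the sum over the chosen indices. The Sherman–Morrison formula and Jensen's inequality give

$$1=y_d+\frac nd\,\mathbb E\frac{s\xi}{1+s\xi}\le H(y_d+1/d).$$

Hence $\mathbb Ef_\ell\ge y-1/d$.

We now use concentration on products of unit spheres in $\mathbb R^d$ [13]. For any number of factors, a function $f$ that is $L$-Lipschitz in the Euclidean distance satisfies

$$\Pr(f\le\mathbb Ef-\delta)\le\exp\big(-(d-2)\delta^2/2L^2\big).$$

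Let $W$ have columns $\sqrt{s\ell_j}\,\psi(j)$. The gradient of $\operatorname{Tr}(I+WW^T)^{-1}$ with respect to $W$ is $-2(I+WW^T)^{-2}W$. It has at most $d$ nonzero singular values, each at most one. For $f_\ell$ we may therefore take $L^2=s\max_j\ell_j/d\le s/\sqrt d$.

The failure probability for each $\ell$ is at most $\exp(-(d-2)\sqrt d\,\delta^2/2s)$. A union bound over the $e^{O(d\ln d)}$ vectors proves (18), and with it Theorem 2(a).

**Independent inputs.** Return to $C(x,x')=\delta_{xx'}$ on $d$ equally likely points, now with $n=\lfloor\alpha d\rfloor$ independent inputs. Let $J$ be Poisson with mean $\alpha$, and put $\xi=1/(1+sJ)$. As $d\to\infty$,

$$\varepsilon_g\to u=\langle\xi\rangle,\qquad\varepsilon_b(n)\to\frac1{1+s\alpha}.$$

The identity $\langle Jf(J)\rangle=\alpha\langle f(J+1)\rangle$ and strict concavity give

$$1-u=\alpha\Big\langle\frac{s\xi}{1+s\xi}\Big\rangle<\frac{\alpha su}{1+su}.$$

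Thus $H(u)>1$, which means $u>y$. For $y=1/2$ the limiting ratio is $u(2+s/2)>1+s/4$. Taking $\alpha=1$ instead, the term $J=0$ alone gives a ratio of at least $(1+s)/e$. This proves Theorem 2(b).

## 7 Examples

**The RBF kernel.** Let $p$ be uniform on $2n$ points whose mutual distances tend to infinity. In the limit the kernel is diagonal, and the best training set from the support consists of $n$ distinct points. Then

$$\frac{\varepsilon_g}{\varepsilon_b(n)}=\frac{(2+s)^2}{4(1+s)}=1+\frac s4-\frac{s}{4(1+s)}.$$

So even for the kernel simulated in [1], a factor valid for all $p$ cannot be smaller than ours by more than $1/4$.

**A rare region.** Let $\theta=w\,1_B$ with $p(B)=\nu/n$ and $0<\nu<1$. Every admissible law misses $B$ with probability at least $1-\nu$. On that event, $\varepsilon_g(x^n)=(1+s\nu)\,\varepsilon_b(n)$. This has three consequences.

- Letting $\nu\to1$ shows that (7) cannot be required of every realization of an admissible law.
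- For $\nu=1/2$ the average ratio is at least $1/2+s/4$ for all $n$, although the kernel has rank one. Bounds that tend to one with $d/n$, as in [6], thus have no counterpart for admissible laws.
- Keeping $\nu=1/2$ and dividing $\theta$ by $\sqrt{p(B)}$ gives $\operatorname{Tr}\Lambda=1$, $\varepsilon_b(n)=1/(1+sn)$ and $\varepsilon_g\ge1/2$. So (1) cannot be replaced by a bound on the mean variance. Compare the limits on purely spectral upper bounds found in [3].

**A weak common component.** Let $p$ be uniform on $\{1,\dots,N\}$ and $\theta(j)=\sqrt\delta\,w_0+\sqrt{1-\delta}\,w_j$. For multiplicities $\ell_j$, the posterior variance of $w_0$ is

$$\Big(1+\sum_j\frac{\ell_j\delta}{\sigma^2+\ell_j(1-\delta)}\Big)^{-1}.$$

For integers summing to $n$, this is at least $(1+n\delta/(\sigma^2+1-\delta))^{-1}$. The corresponding entry of $(I+A)^{-1}$ is obtained by putting $\ell_j=n/N$. If we let $N\to\infty$, then $n\to\infty$, and then $\delta\to0$, the ratio of the two tends to $1+s$.

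Hence no law satisfies $\langle G(x^n)\rangle\preceq c\,(I+A)^{-1}$ with a universal $c<1+s$. The improvement to $1+s/4$ depends on averaging the error over the same $p$ that supplies the inputs. This entered the proof in (12).

## 8 Discussion

Theorems 1 and 2 give a quantitative answer to the conjecture in [1]. Under (1), any lower bound on $\varepsilon_g$ that holds for all admissible laws is at most $(1+s/4)\,\varepsilon_b(n)$, even if it uses complete knowledge of the eigenfunctions. For some kernels essentially this whole factor can be gained. At $\sigma^2=1$, the value used in most of the figures of [1], the room for improvement is at most 25 percent.

Although (7) becomes weak at low noise, the family (5) remains useful. Put $\tau=t/s$ with $t\ge1$ and let $s\to\infty$. Since removing noise can only lower the Bayes error, the infimum of the noise free generalization error over admissible laws is at most

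$$\inf_{t\ge1}\;\frac{(1+t)^2}{4t}\sum_k\frac{\lambda_k}{1+tn\lambda_k}.$$

For a kernel of rank $d$, this is at most $d/(4n)$.

Our construction is also related to mean field theory. Replacing $G_{n-1}$ by $G_n$ in Lemma 1(i), (9) and (10) gives

$$G_n^{-1}=I+n\int\frac{U}{\sigma^2+\psi^TG_n\psi}\,dp,$$

which has the form of the variational approximation of Malzahn and Opper [14]. The relations of Section 3 are an exact finite sample version of it, for dependent inputs with the same marginals.

The law $P_n$ depends on the kernel, the noise and $n$. It attains the optimal worst case constants, but need not be the best law for an individual kernel. We do not know whether a single infinite sequence of inputs can satisfy (7) for all $n$.

## 9 Appendix: Proofs of the lemmas

**Proof of Lemma 1.** For a positive trace class operator $T$, define $c_m=c_m(T)$ by

$$\sum_{m\ge0}c_mz^m=e^z\det(I+zT)=e^z\prod_k(1+\mu_kz). \tag{19}$$

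Let $c_m^{(k)}$ be the coefficients when the factor $1+\mu_kz$ is omitted.

Expand $\Delta(x^m)$ in principal minors of $[sC(x_i,x_j)]$. In the eigenbasis of $T$ we have $s\int\psi_k\psi_l\,dq=\mu_k\delta_{kl}$. By the Cauchy–Binet formula, a minor of order $j$ therefore integrates to $j!\,e_j(\mu)$, where $e_j$ is the elementary symmetric function. Hence

$$Z_m=\sum_j\binom mj\,j!\,e_j(\mu)=m!\,c_m(T),\qquad M=\frac{c_{n-1}}{c_n}\,T. \tag{20}$$

Let $v$ be a unit vector and $\Pi=I-vv^T$. For every positive trace class operator $V$, Cramer's rule reads

$$\det(I+\Pi V\Pi)=\det(I+V)\;v^T(I+V)^{-1}v.$$

We first apply this to $V=s\sum_iU(x_i)$ and use (20) for the projected features $\Pi\psi$. This gives $v^TG_mv=c_m(\Pi T\Pi)/c_m(T)$. Applying it next to $V=zT$ with $z>0$ gives $c_m(\Pi T\Pi)=\sum_kv_k^2c_m^{(k)}$. As $v$ is arbitrary, $G_m$ is diagonal, and

$$a_k=\frac{c_n^{(k)}}{c_n},\qquad b_k=\frac{c_{n-1}^{(k)}}{c_{n-1}},\qquad r_k=\frac{c_n/c_{n-1}}{c_n^{(k)}/c_{n-1}^{(k)}}. \tag{21}$$

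Clearly $a_k,b_k\in(0,1]$. The relation $c_n=c_n^{(k)}+\mu_kc_{n-1}^{(k)}$ gives $G_n+MG_{n-1}=I$.

For the remaining inequalities, consider a power series with positive coefficients $d_m$ whose ratios $d_m/d_{m-1}$ are nonincreasing. Put $d_{-1}=0$ and $d_0/d_{-1}=\infty$. After multiplication by $1+\mu z$ with $\mu\ge0$, the ratios become

$$\frac{d_m+\mu d_{m-1}}{d_{m-1}+\mu d_{m-2}}\in\Big[\frac{d_m}{d_{m-1}},\frac{d_{m-1}}{d_{m-2}}\Big].$$

They are again nonincreasing in $m$, and they are nondecreasing in $\mu$. Starting from $e^z$ and passing to the limit in (19), we find that $c_n/c_{n-1}$ is nondecreasing in each eigenvalue. The same is obviously true of $c_{n-1}$.

By (21), this gives $r_k\ge1$, which completes (i). Now let $k\ne l$ and $\mu_k\le\mu_l$. The spectrum without $\mu_k$ arises from the spectrum without $\mu_l$ by raising one eigenvalue from $\mu_k$ to $\mu_l$. Therefore $r_k\le r_l$ and $b_k\ge b_l$. These are the two inequalities in (ii).

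**Proof of Lemma 2.** Let $\mathcal S=\{T:0\preceq T\preceq s(1+s)\Lambda\}$. This set is convex and closed in trace norm. It is also compact. Indeed, let $\Pi$ run through finite rank projections increasing to $I$. Then

$$\|T-\Pi T\Pi\|_1\le2\sqrt{\operatorname{Tr}T\;\operatorname{Tr}(I-\Pi)T}\to0$$

uniformly on $\mathcal S$.

For $T\in\mathcal S$ define

$$B(T)=\sum_{j=0}^{n-1}\frac{c_{n-1-j}(T)}{c_{n-1}(T)}\,(-T)^j.$$

Dividing (19) by $1+\mu_kz$ shows that $B(T)$ has eigenvalues $c_{n-1}^{(k)}/c_{n-1}$. Hence $0\preceq B(T)\preceq I$. Each $c_m(T)$ is a polynomial in the traces of powers of $T$ and is at least $1/m!$. So $B$ is continuous from the trace norm to the operator norm.

Let $q_T$ be the probability distribution proportional to $p(dx)/(1+s\,\psi(x)^TB(T)\psi(x))$. Its density with respect to $p$ is at most $1+s$, and depends continuously on $T$ in the supremum norm. Thus $T\mapsto s\int U\,dq_T$ maps $\mathcal S$ continuously into itself. By Schauder's theorem it has a fixed point $T$.

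For $q=q_T$, equation (21) gives $G_{n-1}=B(T)$. The marginal (9) is then proportional to $p$. Both are probability distributions, so they are equal.
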